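# The Price of Averaging over Scales: Sharp Limits of EOT in a Spectral Model of Image Immunization

Claude

*Autonomous unpublished manuscript*

**Abstract.** While a protective perturbation must work at whichever scale an editor picks, it is usually computed by expectation over transformation (EOT), which optimizes an average over scales. We determine what this substitution costs in the linearized, energy-budget model of Guo *et al.*, for exact maximizers and for Lipschitz transfer functions that vanish at both band edges. As the scale range grows, log-uniform EOT delivers exactly one half of the minimax deviation at both ends of the range, whatever the transfer function. For unimodal transfer functions, one half is also its limiting worst case, and doubling the sampling density near the ends recovers the minimax value in the limit. Over all transfer functions, however, no fixed sampling law inside the range guarantees any positive fraction of that value. For densities that are log-uniform on the range and overshoot it by a fraction $\theta\le1$ of its log-width, the best guarantee decays as $\exp(-\Theta(\theta^{-1/2}))$ when $\theta\to0$.

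**Index Terms:** Image immunization, expectation over transformation, scale robustness, minimax, lower bounds.

## I. Introduction

While a small perturbation can make the editing of a photo fail [1], the editor first downscales the photo by a factor that its owner cannot predict. Guo *et al.* [2] modeled this resize as a frequency-selective channel. For factors in $[s_{\min},s_{\max}]$ and $S=s_{\max}/s_{\min}$, they showed that the best worst-case squared deviation of the latent has order $1/\ln S$ on long ranges. Their method, SRIM, tracks the weakest scale, on the ground that EOT [3] cannot reach this value.

In this paper, we ask how far that separation can be pushed. Theorem 4 of [2] proves it for the log-uniform average of the *squared* deviation, which is maximized by a single frequency. Practical EOT averages the deviation itself, and for this objective [2] offers only a qualitative remark. Three questions remain:

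1. How much does practical EOT lose?
2. Can another fixed sampling law remove the loss?
3. Can one fixed law serve all encoders?

Our answers rest on one observation. Rescaling a perturbation translates its protection along the log-scale axis, so an EOT optimum must beat every translate of itself and of each of its parts.

The contributions are listed below. All concern exact maximizers in the model of [2], with Lipschitz transfer functions that vanish at the band edges.

- As $S\to\infty$, log-uniform EOT attains exactly **one half** of the minimax deviation at the ends of the range. This is its worst case if the transfer function is unimodal. A soft minimum of fixed temperature has the same limit (Theorems 2 and 3).
- One explicit law inside the range is asymptotically minimax for each unimodal transfer function (Theorem 7). The separation in [2] therefore does not extend to averaging in general.
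- For every $S$, **every** fixed law inside the range is arbitrarily far from minimax for some transfer function (Theorem 5).
- Sampling beyond the range restores a guarantee for all transfer functions. We find the sharp exponent in its dependence on the overshoot, for densities that are log-uniform on the range (Theorems 6 and 8).

## II. Related Work

*Robust protections.* EOT [3] is the usual way to make a perturbation survive preprocessing. EOLT [4] finds experimentally that uniform sampling is suboptimal and learns the law instead. SRIM [2] adapts the law with exponential weights, following group distributionally robust optimization [5]. Theorems 4 and 5 of [2] are the closest earlier results. We know of no earlier quantitative comparison between the unsquared EOT objective and the minimax value in this model.

*Average versus worst case.* Maximizing a sum of square roots is an instance of $\alpha$-fair allocation [6], whose gap to max-min fairness is bounded in [7] in terms of the number of agents. Here the agents form a continuum, and our bounds come from translation invariance.

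*Borrowed tools.* Lemma 1 is the standard optimality condition for a concave function of a mixture [8], [9]. The proof of Theorem 1 uses a Caccioppoli-type cutoff and an inner variation. Its boundary identity is an analogue of the contact theorem, which gives the density of a fluid at a wall from its bulk pressure [10]. Trading the smoothness of a weight for a Fisher information bound, as in Theorem 8, is in the spirit of the van Trees inequality [11].

## III. Problem Setup

*Spectral model.* In [2], the encoder has a transfer function $g\ge0$ on $[\nu_0,1]$ with peak $g^\star$. At factor $s$, energy at native frequency $\omega$ contributes to the squared deviation with weight $g(s|\omega|)^2$. Put
$$t=\ln(s/s_{\min}),\qquad u=-\ln(s_{\min}|\omega|),\qquad \gamma(x)=g(e^x)/g^\star,\qquad k=\gamma^2,$$
with $\gamma=0$ outside the band. A perturbation within the energy budget is a measure $p\ge0$ of mass at most one in the variable $u$. Its deviation, in units of the single-scale optimum, is
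$$D_p(t)=\sqrt{(k*p)(t)}=\|\gamma(t-\cdot)\|_{L^2(p)}.$$
We assume that all sampled factors are at least one. Energy above the native Nyquist frequency is then invisible, so we may let $p$ live on all of $\mathbb R$.

*Admissible encoders.* We call $g$ admissible if it is Lipschitz, nonzero, and $g(\nu_0)=g(1)=0$. **Every $g$ below is admissible.** It is unimodal if it is first nondecreasing and then nonincreasing. Write $w=\ln(1/\nu_0)$ and $C_g=\int k$.

*Objective.* The range is $I=[0,L]$ with $L=\ln S$, and the minimax deviation is $V=\max_p\min_I D_p$. Averaging over $I$, and spreading $p$ uniformly over an interval of length $L+w$, give as in [2]
$$C_g/(L+w)\le V^2\le C_g/L. \tag{1}$$

A *law* is a nonzero finite measure $\mu$ with compact support; its total mass is irrelevant. EOT computes
$$W=\max_p\int D_p\,d\mu .$$
The maximum exists by weak compactness. Define
$$\operatorname{eff}(g,\mu)=\frac{\min_I D_p}{V},\qquad \Gamma(\mu)=\inf_g\operatorname{eff}(g,\mu),$$
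where $p$ is the most favorable maximizer and the infimum also ranges over $\nu_0$. If $\mu$ has a positive density on $I$, strict concavity of the square root makes all maximizers agree on $I$.

Translating $\gamma$ or multiplying it by a constant does not change the efficiency. Thus every nonzero, compactly supported Lipschitz function $\gamma\ge0$ represents an admissible encoder.

**Lemma 1 (Optimality).** *Let $p$ be a maximizer and $D=D_p$. Then $D>0$ $\mu$-a.e., and*
$$H(u):=\frac1W\int\frac{k(t-u)}{D(t)}\,d\mu(t)\le1\quad\text{for all }u,\qquad H=1\quad p\text{-a.e.}$$
*Consequently, for every $\eta\in\mathbb R$,*
$$\int\frac{D(t+\eta)^2}{D(t)}\,d\mu(t)\le W. \tag{2}$$

*Proof.* Let $p_\lambda=(1-\lambda)p+\lambda\delta_u$. The quotient $(D_{p_\lambda}-D)/\lambda$ has nonpositive $\mu$-integral. By concavity it increases as $\lambda\downarrow0$. Its limit is $(k(t-u)-D^2)/(2D)$ where $D>0$, and $+\infty$ where $D=0<k(t-u)$.

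Monotone convergence for all rational $u$ gives $D>0$ $\mu$-a.e., and then gives $H(u)\le1$ for all $u$. Since $\int H\,dp=1$, equality holds $p$-a.e. Integrating $H(u-\eta)\le1$ against $p$ gives (2). ∎

## IV. Revisiting Averaging over Scales

We first describe the EOT optimum on a long range. Let $L\ge1$, and let $\mu=m\,dt$ on $I$ with $1\le m\le B$. In Lemma 2 and Theorems 1, 2, 3 and 7, constants depend only on $g$ and $B$. For a maximizer with deviation $D$, set
$$F=\frac{WD}{C_g}=\bar m\,\frac DV,\qquad \bar m=\frac{WV}{C_g}.$$
We have $V\int m\le W\le(C_g\int m^2)^{1/2}$, so (1) gives
$$\frac1{L+w}\int_I m\le\bar m\le\Big(\frac1L\int_I m^2\Big)^{1/2}. \tag{3}$$

In the next two proofs we normalize $\int k=1$, which leaves $F$ unchanged. We also translate a peak of $k$ to $0$, so that $k$ vanishes outside $[-w,w]$. Put $P=W^2p$, and let $h=m/F$ on $I$ and $h=0$ elsewhere. Lemma 1 becomes
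$$F^2=k*P,\qquad H(u)=\int k(t-u)h(t)\,dt\le1,\qquad H=1\quad P\text{-a.e.} \tag{4}$$

**Lemma 2 (Regularity).** *The function $F$ is $C$-Lipschitz, and $0<c\le F\le C$ on $I$. Every unit interval has $P$-mass at most $C$.*

*Proof.* Let $P_J$ be the restriction of $P$ to a unit interval $J$. By (4), the bound $F\ge\sqrt{k*P_J}$, and Cauchy–Schwarz,
$$P(J)=\int(k*P_J)\,h\le B\int\sqrt{k*P_J}\le B\sqrt{(1+2w)P(J)}.$$
Hence $P(J)\le C$. Since $F(t)=\|\gamma(t-\cdot)\|_{L^2(P)}$, it follows that $F$ is bounded and Lipschitz.

Integrating $H\le1$ over $J+[-w,w]$ gives $\int_Jh\le1+2w$. For $t\in I$, this yields
$$\int_0^{1/2}\frac{dx}{F(t)+Cx}\le1+2w,$$
and therefore $F(t)\ge c$. ∎

Let $d(t)=\min(t,L-t)$ be the distance to the nearer end.

**Theorem 1 (Profile).** *Suppose also that $m$ is $(1/r)$-Lipschitz on $I$, with $1\le r\le L/4$. Then:*

(a) *$|F(t)-m(t)|\le C\min(r,d(t))^{-1/3}$ for $0<t<L$.*

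(b) *$|F(t)-m(t)/2|\le Cr^{-1/2}$ for $t\in\{0,L\}$.*

(c) *If $g$ is unimodal, $F(t)\ge m(t)/2-Cr^{-1/2}$ for all $t\in I$.*

*Proof. Interior estimate.* Fix $t_0\in I$ and $1\le\ell\le r$. Let $\zeta$ equal $1$ within distance $\ell$ of $t_0$, vanish beyond distance $2\ell$, and be linear in between. Put $e=1-h$ and $\sigma=P-m^2\mathbf 1_I\,dt$. By Lemma 2, $e$ is bounded and $|\sigma|$ has bounded mass on unit intervals.

The function $1-H(u)=\int k(t-u)e(t)\,dt$ is nonnegative and vanishes $P$-a.e. Therefore
$$0\ge\int\zeta^2(1-H)\,d\sigma=\int e\cdot\big(k*(\zeta^2\sigma)\big)\,dt. \tag{5}$$

Let $Z$ be the set of points within $2w$ of an end of $I$. The last integrand is bounded and vanishes for $|t-t_0|>2\ell+w$. It also vanishes outside $I\cup Z$, because (4) confines $P$ to within $w$ of $I$.

For $|u-t|\le w$ we have $|\zeta(u)^2-\zeta(t)^2|\le C(\zeta(t)/\ell+\ell^{-2})$. On $I\setminus Z$ we have $k*\sigma=F^2-m^2+O(1/r)$, and hence
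$$k*(\zeta^2\sigma)=\zeta^2(F^2-m^2)+O(\zeta/\ell+\ell^{-2}).$$
On $I$ we also have $e(F^2-m^2)=e^2F(F+m)\ge ce^2$. Insert these estimates into (5), and absorb the cross term using $C\zeta|e|/\ell\le\frac c2\zeta^2e^2+C'\ell^{-2}$. The set $Z$ contributes $O(1)$ if $d(t_0)\le2\ell+3w$, and nothing otherwise. Thus
$$\int_{I\cap[t_0-\ell,\,t_0+\ell]}e^2\le\frac C\ell+C\,\mathbf 1[d(t_0)\le2\ell+3w]. \tag{6}$$

The function $F-m=eF$ is bounded and Lipschitz on $I$. So the left side of (6) is at least $c|F(t_0)-m(t_0)|^3$. If $d(t_0)>\max(3,9w)$, the choice $\ell=\min(r,d(t_0)/3)$ proves (a). Otherwise (a) follows from boundedness.

*Boundary identity.* By reflection we may assume $t_0\ge L/2$. By boundedness we may assume $r\ge4w$. Let $T=[t_0-r,t_0-r/2]$. Let $\chi$ be $0$ to the left of $T$, be $1$ to its right, and be linear on $T$. Define
$$X=\int\chi(u)\Big[\int_{-\infty}^{t_0}k'(t-u)h(t)\,dt\Big]dP(u).$$
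We claim that
$$X=m(t_0)\big(2F(t_0)-m(t_0)\big)+O(r^{-1/2}). \tag{7}$$

Put $\kappa(x)=-xk'(x)$, so that $\int\kappa=1$. For almost every $t$,
$$\big(k'*(\chi P)\big)(t)=\chi(t)(F^2)'(t)+\int k'(t-u)\big(\chi(u)-\chi(t)\big)\,dP(u).$$
The last term equals $|T|^{-1}\mathbf 1_T\cdot(\kappa*P)$, except within $w$ of the ends of $T$, where it is $O(1/r)$. Write $\langle\cdot\rangle$ for the mean over $T$. Since $(F^2)'h=2mF'$ on $I$,
$$X=2\int_0^{t_0}\chi mF'+\langle(\kappa*P)h\rangle+O(1/r). \tag{8}$$

By (6) with $\ell=r$ and Cauchy–Schwarz, both $|F-m|$ and $|h-1|$ have integral $O(\sqrt r)$ over $[t_0-r,t_0]$. Since $(\chi m)'=O(1/r)$, the first term of (8) equals
$$\begin{aligned}2m(t_0)F(t_0)-2\int_0^{t_0}(\chi m)'F&=2m(t_0)F(t_0)-2\int_0^{t_0}(\chi m)'m+O(r^{-1/2})\\&=2m(t_0)F(t_0)-m(t_0)^2-\langle m^2\rangle+O(r^{-1/2}).\end{aligned}$$
The last step uses $2(\chi m)'m=(\chi m^2)'+\chi'm^2$.

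Both $\kappa*P$ and $k*P=F^2$ are bounded and have integral $P(T)+O(1)$ over $T$. So the second term of (8) is
$$\langle\kappa*P\rangle+O(r^{-1/2})=\langle F^2\rangle+O(r^{-1/2})=\langle m^2\rangle+O(r^{-1/2}).$$
Adding the two terms proves (7).

*Sign of $X$.* Since $k'$ is bounded and $h$ is integrable, $H$ is continuously differentiable. It is maximal $P$-a.e., so
$$\int_{\mathbb R}k'(t-u)h(t)\,dt=0\quad\text{for }P\text{-a.e. }u.$$
For $t_0=L$ this gives $X=0$, and (7) proves (b).

Now let $g$ be unimodal, so that $k'\ge0$ on the negative half-line and $k'\le0$ on the positive one. For $u\ge t_0$, the bracket in $X$ has a nonnegative integrand. For $P$-a.e. $u<t_0$, the bracket equals $-\int_{t_0}^\infty k'(t-u)h(t)\,dt\ge0$. Hence $X\ge0$, and (7) proves (c). ∎

The protection therefore follows the sampling density inside the range and falls to half of it at the ends. The transfer function has dropped out of both statements.

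### A. The Limitations of Log-Uniform Sampling

**Theorem 2 (Halving).** *Fix $g$, let $\mu$ be uniform on $I$, and let $L\ge4$. Every maximizer satisfies $D\ge cV$ on $I$, and*
$$D(t)/V=\tfrac12+O(L^{-1/2})\qquad\text{for }t\in\{0,L\}.$$
*If $g$ is unimodal, then $\operatorname{eff}(g,\mu)=\frac12+O(L^{-1/2})$.*

*Proof.* Take $m=1$ and $r=L/4$. By (3), $\bar m=1+O(1/L)$. Apply Lemma 2 and Theorem 1(b),(c). ∎

Practical EOT thus keeps the logarithmic law of [2], and for unimodal $g$ it loses a factor that tends to four in squared deviation. Some continuity is necessary. If $k$ is the indicator of an interval whose length divides $L$, its translates tile $I$, and EOT attains the minimax value.

### B. The Limitations of a Fixed Temperature

SRIM samples its anchors with weights $e^{-D/\tau}$. On a continuum of scales, this rule corresponds to maximizing the soft minimum $-\tau\ln\int_Ie^{-D_p/\tau}dt$.

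**Theorem 3 (Soft minimum).** *Fix $\tau>0$ and a unimodal $g$. As $L\to\infty$, every maximizer of the soft minimum has $\min_ID/V=\frac12+O(L^{-1/4})$, with a constant depending on $g$ and $\tau$.*

*Proof.* Let $p$ be a maximizer and $q$ any other perturbation. We have $D_{(1-\lambda)p+\lambda q}\ge(1-\lambda)D+\lambda D_q$. Differentiating at $\lambda=0$ gives $\int_Ie^{-D/\tau}(D_q-D)\le0$. So $p$ is an EOT maximizer for $m=e^{(1-D)/\tau}$, which lies in $[1,B]$ with $B=e^{1/\tau}$.

Since $W\ge VL\ge c\sqrt L$, Lemma 2 gives $D+|D'|=O(L^{-1/2})$. Hence $m=B+O(L^{-1/2})$, and the same holds for $\bar m$ by (3). Theorem 1(b),(c) applies with $r$ of order $\sqrt L$. ∎

To avoid this loss, the temperature must shrink as the range grows. The theorem concerns the continuum rule, not the finite anchor grid of [2].

### C. The Limitations of Any Fixed Law

So far the encoder was fixed and the range grew. We now fix the range and the law, and choose the encoder. Dilating the $t$-axis preserves admissibility and efficiency, so we take $I=[0,1]$. The results hold for every $S>1$.

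A law has *margin* $\theta$ if it is supported in $[-\theta,1+\theta]$. This means that it samples factors in $[s_{\min}S^{-\theta},s_{\max}S^\theta]$. Write $\Delta f(t)=f(t+\eta)-f(t)$.

Our constructions use a converse of (2).

**Lemma 3 (Certificate).** *Let $\mu$ have a density $m$ that is bounded away from zero on $I$. Let $\gamma_0\ge0$ be bounded, measurable, compactly supported, and positive $\mu$-a.e. Suppose that*
$$\Phi(\eta):=\int\frac{\Delta(\gamma_0^2)}{\gamma_0}\,d\mu\le0\quad\text{for all }\eta .$$
*Then $\Gamma(\mu)\le\sqrt2\,(\operatorname{ess\,inf}_I\gamma_0)/\|\gamma_0\|_{L^2(I)}$. If $\gamma_0$ is unimodal, this bound holds for the infimum over unimodal $g$.*

*Proof.* Let $\gamma_n$ be the centered moving average of $\gamma_0$ over length $1/n$. It is Lipschitz, and it is unimodal if $\gamma_0$ is. Let $D_n$ be the deviation of any EOT maximizer for $\gamma_n$.

By Jensen's inequality, $D_n^2$ is at most a mixture of translates of $\gamma_0^2$. Hence $\int D_n^2/\gamma_0\,d\mu\le\int\gamma_0\,d\mu$. Comparison with $p=\delta_0$ gives $\int D_n\,d\mu\ge\int\gamma_n\,d\mu$. Therefore
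$$\int\frac{(D_n-\gamma_0)^2}{\gamma_0}\,d\mu\le2\int(\gamma_0-\gamma_n)\,d\mu\longrightarrow0.$$
So $D_n\to\gamma_0$ in $L^2(I)$, and $\limsup_n\min_ID_n\le\operatorname{ess\,inf}_I\gamma_0$. Finally, the uniform $p$ on $[-1,1]$ shows that $V^2\ge\frac12\int_I\gamma_n^2$. ∎

For $0<\alpha\le\frac14$, let
$$A(\alpha)=\int_{\mathbb R}\big(|t+1|^\alpha-|t|^\alpha\big)^2|t|^{-\alpha}\,dt .$$
By dominated convergence, $A(\alpha)\to0$ as $\alpha\to0$.

**Theorem 4 (Matched band).** *For the uniform law on $I$, the infimum of the efficiency over unimodal $g$ is zero.*

*Proof.* Let $\gamma_0(t)=\min(t,1-t)^\alpha$ on $I$, and zero elsewhere. By symmetry, and since $\Phi<0$ for $|\eta|\ge1$, it suffices to consider $0<\eta<1$. Expanding the square gives
$$\Phi(\eta)=\int_0^{1-\eta}\frac{(\Delta\gamma_0)^2}{\gamma_0}-\int_0^\eta\gamma_0 .$$

The reflection $t\mapsto1-\eta-t$ swaps $\gamma_0(t)$ and $\gamma_0(t+\eta)$. So negative increments contribute no more than positive ones. Where the increment is positive, $\gamma_0(t)=t^\alpha$ and $\gamma_0(t+\eta)\le(t+\eta)^\alpha$. The first integral is therefore at most $2A(\alpha)\eta^{1+\alpha}$.

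The second integral is at least $\eta^{1+\alpha}/8$. For small $\alpha$, Lemma 3 applies, and $\operatorname{ess\,inf}_I\gamma_0=0$. ∎

The constants in Theorem 2 must therefore depend on $g$. To defeat an arbitrary law, we hide the weak scale in the interior of the range. Put
$$\psi(\eta)=\min(\eta^2/\theta,\ |\eta|,\ 1).$$

**Lemma 4 (Notch).** *For each $\beta\in(0,1)$ there are $c>0$ and $\theta_0\in(0,\frac14]$ with the following property. For every $0<\theta\le\theta_0$, some Lipschitz $v:\mathbb R\to(0,1]$ equals $1$ outside $[-\frac14,\frac14]$, has $v(0)=e^{-c/\sqrt\theta}$, and satisfies*
$$E(\eta):=\int\frac{\Delta(v^2)}v=\int\frac{(\Delta v)^2}v\le\beta\,\psi(\eta)\quad\text{for all }\eta.$$

*Proof.* The two integrals agree because $\int\Delta v=0$. For $K>2$ and $b=e^{-c/\sqrt\theta}$, define
$$\phi_1(t)=\min(1,|4t|^\alpha),\qquad \phi_2(t)=K\sqrt{\psi(t)},\qquad v=\max\big(b,\min(\phi_1,\phi_2)\big).$$
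Let $x_1\in(0,\frac14)$ solve $K\sqrt{x_1}=(4x_1)^\alpha$, and assume $\theta\le x_1$. The smaller function is $\phi_2$ for $|t|<x_1$, and $\phi_1$ elsewhere. Since $E$ is constant for $|\eta|\ge\frac12$, we may assume $|\eta|\le1$.

The reflection $t\mapsto-t-\eta$ shows that $E$ is at most twice the contribution of the set $\{\Delta v>0\}$. On that set $\Delta v\le\Delta\phi_i$, where $\phi_i$ is the smaller function at $t$. We bound this contribution in two regions.

*Outer region $|t|\ge x_1$.* By scaling, it contributes at most $4^\alpha A(\alpha)|\eta|^{1+\alpha}\le2A(\alpha)|\eta|$. By concavity, $\Delta\phi_1\le\phi_1'(x_1)|\eta|$ there. So it also contributes at most $C_1\eta^2$, where $C_1$ depends only on $\alpha$ and $K$.

*Inner region $|t|<x_1$.* The function $\phi_2$ is nondecreasing and concave in $|t|$, so $\Delta\phi_2\le\phi_2(\eta)$. Splitting the integral at $|t|=\theta$, and using $K\sqrt\theta\le1$, we bound the contribution by
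$$K^2\psi(\eta)\int_{-x_1}^{x_1}\frac{dt}{\max(b,\phi_2)}\le\psi(\eta)\Big[2K\sqrt\theta\,\big(1+\ln\tfrac1b\big)+4K\sqrt{x_1}\Big].$$
The bracket equals $2K\sqrt\theta+2Kc+4(4x_1)^\alpha$.

Choose $\alpha$ with $2A(\alpha)\le\beta/4$. Next choose $K$ so large that $4(4x_1)^\alpha\le\beta/12$, and set $c=\beta/(24K)$. Finally choose $\theta_0\le x_1$ with $C_1\theta_0\le\beta/4$ and $2K\sqrt{\theta_0}\le\beta/12$. Each region then contributes at most $\beta\psi(\eta)/4$. ∎

**Theorem 5 (No fixed law).** *Every law supported in $I$ has $\Gamma(\mu)=0$. Moreover, the supremum of $\Gamma$ over all laws of margin $\theta$ tends to zero as $\theta\to0$.*

*Proof.* Let $\mu$ be a probability measure on $I$, and suppose that $\Gamma(\mu)=a>0$.

*Narrow encoders force a density.* Fix an admissible kernel $k_1$ on $[-1,1]$ with integral one, and take $k(x)=nk_1(nx)$. Then $V\ge\frac12$ by (1). Some maximizer has $D\ge a/2$ on $I$, so $W\ge a/2$. For each $t\in I$, this maximizer has mass within $1/n$ of $t$, so $H(u)=1$ for some $u$ there. Hence
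$$a/2\le W\le(2n/a)\,\|k_1\|_\infty\,\mu([t-2/n,t+2/n]). \tag{9}$$
Integrating over $t\in I$ bounds $W$ independently of $n$.

Partition $I$ into $n$ equal intervals, with masses $\mu_i$. Spread energy $\mu_i^2/\sum_j\mu_j^2$ uniformly over the $1/n$-neighborhood of the $i$-th interval. This perturbation shows that $W^2\ge\frac n3\sum_i\mu_i^2$. The histograms of $\mu$ are therefore bounded in $L^2$, so $\mu$ has a density $m$. By (9) and Lebesgue differentiation, $m\ge a'$ a.e. on $I$ for some $a'>0$.

*A notched encoder defeats the density.* Let $t_0\in(0,1)$ be a Lebesgue point of $m$, with value $m_0\ge a'$. Take $v$ from Lemma 4 with $\beta=a'/(2m_0)$, and with $\theta$ so small that $v(0)<a/2$. For small $\varrho>0$, put
$$v_\varrho(t)=v\big((t-t_0)/\varrho\big),\qquad\gamma_0=v_\varrho\mathbf 1_I,\qquad q=\Delta(v_\varrho^2)/v_\varrho .$$
The points $t\in I$ with $t+\eta\notin I$ have length $\min(|\eta|,1)$. Hence
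$$\Phi(\eta)\le\int qm-a'\min(|\eta|,1).$$

We have $\int_{\mathbb R}q=\varrho E(\eta/\varrho)\le\beta|\eta|$. Also $|q|\le C_v\min(|\eta|/\varrho,1)$, and $q$ is supported within $\varrho+|\eta|$ of $t_0$. Since $\min(|\eta|/\varrho,1)(\varrho+|\eta|)\le2|\eta|$, the Lebesgue point property gives
$$\int qm\le m_0\beta|\eta|+o(1)|\eta|\qquad\text{as }\varrho+|\eta|\to0.$$
So there is $\eta_0\in(0,1)$ such that $\Phi(\eta)\le0$ whenever $\varrho\le\eta_0$ and $|\eta|\le\eta_0$.

For $|\eta|>\eta_0$, note that $q\le0$ wherever $v_\varrho=1$. Thus $\int qm\le C_v\,\mu([t_0-\varrho,t_0+\varrho])$, which is at most $a'\eta_0$ for small $\varrho$. Since $\|\gamma_0\|_{L^2(I)}^2\ge\frac12$, Lemma 3 gives $\Gamma(\mu)\le2v(0)<a$, a contradiction.

*Small margins.* Suppose that probability laws $\mu_n$ with margins tending to zero have $\Gamma(\mu_n)\ge a>0$. Pass to a weak limit $\mu$, which is supported in $I$. For fixed $g$, the most favorable maximizers $p_n$ live in a common compact set, by Lemma 1. Along a subsequence they converge weakly to some $p$, and $D_{p_n}\to D_p$ uniformly. Then $p$ is a maximizer for $\mu$, with $\min_ID_p\ge aV$. So $\Gamma(\mu)\ge a$, which contradicts the first part. ∎

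The theorem allows atoms and arbitrary weights, so it covers every fixed grid of anchors inside the range. For the natural extensions of log-uniform sampling, we can quantify the decay. Call a law *flat* if it has a density that equals $1$ on $I$ and is arbitrary in the margins.

**Theorem 6 (Margin).** *There is an absolute $c>0$ such that every flat law of margin $\theta\in(0,1]$ has $\Gamma(\mu)\le2e^{-c/\sqrt\theta}$.*

*Proof.* Apply Lemma 4 with $\beta=10^{-4}$, and translate the center of $v$ to $\frac12$. It suffices to treat $\theta\le\theta_0$, since decreasing $c$ makes the bound trivial for larger $\theta$.

Put $f=\min(m,1)^{2/3}$ and $\gamma_0=v\sqrt f$. With $m/\gamma_0$ read as $0$ where $m=0$,
$$\gamma_0^2=f-(1-v^2),\qquad m/\gamma_0=f+(m-1)_++(1/v-1).$$
The last two summands are supported where $f$ takes its maximum value $1$, so $\Delta f\le0$ there. Since $\int f\,\Delta f=-\frac12\|\Delta f\|_2^2$,
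$$\Phi(\eta)\le-\tfrac12\|\Delta f\|_2^2+\int\Delta(v^2)\,\frac m{\gamma_0}. \tag{10}$$

The norm is even in $\eta$. For $\eta>0$, let $n=\lceil\theta/\eta\rceil+1$. For $0\le t<\min(\eta,1)$ we have $f(t)=1$ and $f(t-n\eta)=0$. Cauchy–Schwarz then gives $\sum_{j=1}^n(\Delta f(t-j\eta))^2\ge1/n$. Integrating over these $t$,
$$\|\Delta f\|_2^2\ge\min(\eta,1)/n\ge\psi(\eta)/3.$$

If $|\eta|\le\frac14$, then $\Delta(v^2)$ is supported in $I$, where $m/\gamma_0=1/v$. The integral in (10) is then $E(\eta)\le\beta\psi(\eta)$, so $\Phi(\eta)\le0$.

If $|\eta|>\frac14$, the first term of (10) is at most $-1/24$. Since $\int(1-v)^2/v\le E(1)\le\beta$, the integral is at most
$$\int\frac{1-v^2}v=\int\frac{(1-v)^2}v+2\int(1-v)\le\beta+\sqrt{2\beta}<\frac1{24}.$$
So $\Phi\le0$ everywhere, and Lemma 3 gives $\Gamma(\mu)\le2e^{-c/\sqrt\theta}$. ∎

## V. Fixed Laws That Reach the Limits

### A. Doubling the Density at the Ends

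Theorem 1 suggests its own remedy: the ends receive half of their sampling density, so we double that density.

**Theorem 7 (Doubling).** *Let $r=L^{3/4}$, and let $\mu$ have density*
$$m(t)=\min\big(2,\max(1,\,3-d(t)/r)\big)\quad\text{on }I=[0,L].$$
*For each unimodal $g$, $\operatorname{eff}(g,\mu)\ge1-O(L^{-1/4})$ as $L\to\infty$.*

*Proof.* Where $d(t)\le r$, we have $m=2$, and Theorem 1(c) gives $F\ge1-Cr^{-1/2}$. Elsewhere Theorem 1(a) gives $F\ge1-Cr^{-1/3}$. By (3), $\bar m\le1+O(r/L)$. Now use $D/V=F/\bar m$. ∎

This law does not depend on $g$ and never leaves the range. The factor two is the smallest that works: with a cap $b\in[1,2]$ in its place, Theorem 1 gives limiting efficiency $b/2$.

### B. Tapering beyond the Range

We return to $I=[0,1]$ and show that the exponent in Theorem 6 is sharp.

**Theorem 8 (Taper).** *The following hold for every $S>1$.*

(a) *For $0<\theta\le1$, the flat law whose density falls linearly to zero across both margins has $\Gamma(\mu)\ge e^{-21/\sqrt\theta}$.*

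(b) *The law with density $\cos\frac\pi2(t-\frac12)$ on $[-\frac12,\frac32]$ has $\Gamma(\mu)\ge\frac19$.*

*Proof.* Fix $g$ and a maximizer. Its deviation $D$ is Lipschitz. Inequality (2) reads
$$\int m\,\frac{(\Delta D)^2}D\le-2\int m\,\Delta D .$$
Add the versions for $\eta$ and $-\eta$, move the second difference onto $m$, and divide by $2\eta^2$. As $\eta\to0$, Fatou's lemma gives
$$\int m\,\frac{D'^2}D\le-\int D\,m'', \tag{11}$$
where the distributional derivative $m''$ is a finite measure. The chain rules for $\sqrt D$ and $\ln D$ below follow by adding a positive constant to $D$ and letting it tend to zero.

*(a)* Let $M=\max_ID$. The right side of (11) is at most $(D(0)+D(1))/\theta\le2M/\theta$. By Cauchy–Schwarz,
$$\big|\sqrt{D(t)}-\sqrt{D(t')}\big|^2\le\frac M{2\theta}\Big|\int_t^{t'}\frac1m\Big|. \tag{12}$$
In the margins, this gives $D\le M(2+\ln(1/m))$, and hence $mD\le2M$. Thus $V\le W\le5M$.

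By (12), $D\ge M/4$ on an interval $J'\subset I$ of length $\theta/2$ that contains a maximum point. Let $J\subset I$ be any interval of that length. Applying (2) to the shift that carries $J$ onto $J'$ gives
$$\int_J\frac1D\le\frac{16W}{M^2}\le\frac{80}M .$$
In particular, $\max_JD\ge\theta M/160$. Moreover,
$$\int_J\frac{|D'|}D\le\Big(\frac{2M}\theta\cdot\frac{80}M\Big)^{1/2}\le\frac{13}{\sqrt\theta},$$
which bounds the oscillation of $\ln D$ on $J$. Therefore
$$\frac{\min_ID}V\ge\frac\theta{800}\,e^{-13/\sqrt\theta}\ge e^{-21/\sqrt\theta}.$$

*(b)* Rescale so that $m(y)=\frac12\cos y$ on $[-\frac\pi2,\frac\pi2]$ and $I=[-\frac\pi4,\frac\pi4]$. Then $W\ge\mu(I)V=V/\sqrt2$. Put $z=\sqrt D$ and $\bar z=\int mz$, so that $\int mz^2=W$. Since $m''\ge-m$, (11) gives $\int mz'^2\le W/4$.

In the variable $\sin y$, the integral $\int mz'^2$ is the Dirichlet form of the Legendre operator, whose first nonzero eigenvalue is $2$. Hence $W-\bar z^2\le W/8$.

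For $y_0\in I$, put $Q(y)=\frac12(1+\sin y)-\mathbf 1[y>y_0]$. Direct integration gives
$$z(y_0)-\bar z=\int z'Q,\qquad\int\frac{Q^2}m=\ln\frac4{\cos^2y_0}-1\le\ln8-1 .$$
By Cauchy–Schwarz,
$$z(y_0)\ge\Big(\sqrt{7/8}-\tfrac12\sqrt{\ln8-1}\Big)\sqrt W>0.41\sqrt W .$$
Thus $D(y_0)>0.168\,W>V/9$. ∎

By Theorems 6 and 8(a), the best guarantee of a flat law of margin $\theta\le1$ lies between $e^{-21/\sqrt\theta}$ and $2e^{-c/\sqrt\theta}$. Equivalently, guaranteeing a small fraction $a$ of the minimax deviation with a flat law takes a margin of order $1/\ln^2(1/a)$.

## VI. Conclusion

We quantified the gap between averaging and the worst case in the spectral model of [2]. For a fixed admissible unimodal encoder and a long range, log-uniform EOT loses half of the deviation, and doubling the density at the ends removes the loss. Over all admissible encoders, no fixed law inside the range has any guarantee. An averaging method must then either adapt its law to the encoder or sample scales that the editor never uses.

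These results concern exact maximizers under an energy budget. They do not cover the $\ell_\infty$ constraint or the dynamics of sign-gradient steps, and we report no experiments. The factor one half is a limit, not a prediction for the range $S\approx4$ tested in [2]. The notched encoders of Theorems 5 and 6 are worst-case constructions rather than measured ones. The optimal dependence on the margin for laws that are not flat remains open.
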